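# Directional Inference for Model Rankings: Holm's Procedure with Paired t-Tests and Sign Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms are commonly ranked by testing all pairs on a shared benchmark, applying Holm's correction, and naming a winner in each significant pair. Holm's theorem does not bound the probability of naming a wrong winner, and whether the nominal level survives for dependent tests is a long-standing open problem. We solve it for paired t-tests with a completely unknown covariance matrix. At every level $\alpha\le 0.1$, the probability of any false rejection or wrong sign is at most $\alpha$, for every sample size and every number of comparisons. We also give a distribution-free result. For sign tests on independent examples, with arbitrary dependence among the comparisons, the probability of any wrong sign is at most $\alpha$. If rejections of exact null hypotheses also count as errors, our bound for sign tests is $\alpha/(1-\alpha^2)$. The proofs move the data along paths on which a wrongly signed comparison cannot quickly become significant in the correct direction.

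## 1. Introduction

Ranking by pairwise tests is a basic tool of empirical machine learning. It is used to compare classifiers (Demšar 2006, García and Herrera 2008, Benavoli et al. 2016) and to order features by importance (Neuhof and Benjamini 2024). In each case there are $m$ differences $\theta_1,\dots,\theta_m$, all estimated from the same $n$ examples, and one tests
$$H_l:\ \theta_l=0\quad\text{versus}\quad \theta_l\ne0,\qquad l=1,\dots,m.$$

The standard correction for multiplicity is the step-down procedure of Holm (1979). Under any dependence, it rejects a true $H_l$ with probability at most $\alpha$. A ranking, however, is made of the *signs* attached to the rejections. If the worse of two models is declared better, then the rejected hypothesis is false, and Holm's theorem counts the outcome as a success.

Shaffer (1980) proved that the signs can be added at no cost when the statistics are independent and satisfy a likelihood ratio condition. Comparisons on a shared benchmark are dependent, and Grandhi et al. (2019) list the dependent case as open. Neuhof and Benjamini (2024) expect two-sided Holm to work for paired t-tests on approximately normal data, but they use a more conservative procedure on $2m$ one-sided hypotheses. This paper proves that the two-sided procedure is valid for normal data.

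### 1.1. Motivating Applications

**Example 1.1 (Ranking by mean score).** Each of $d$ models receives a real score on each of $n$ examples. For each of the $m=\binom d2$ pairs, a paired t-test is applied to the score differences. The covariance of the scores is unknown, and every pair uses its own sample variance.

**Example 1.2 (Comparison by win rate).** For each pair of models, we record only which one does better on each example, with draws decided by a fair coin. The parameter is the probability of a win minus that of a loss, and a sign test is applied. Under zero-one loss, this parameter is the difference in accuracy.

**Example 1.3 (Rank intervals and top-$K$ claims).** If $a$ models are declared better than a given model and $b$ are declared worse, its rank is reported to lie in $[a+1,d-b]$. It is certified to be in the top $K$ if $d-b\le K$. All such statements are true whenever all declared signs are correct.

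### 1.2. Major Contributions

- For t-tests, we prove that Holm's procedure controls false rejections and wrong signs jointly at the nominal level, for every $\alpha\le0.1$ (Theorem 3.6). The covariance is arbitrary and may be singular. Since each statistic has its own denominator, the vector of statistics is in general neither normal nor multivariate t. The theorem holds for all $n\ge2$ and all $m$, including the range where no normal approximation is available.

- For sign tests, we prove that the probability of a wrong sign is at most $\alpha$, for every $\alpha\le 0.1$ and every joint distribution of the comparisons (Theorem 3.9). To our knowledge, this is the first distribution-free directional guarantee at the nominal level for Holm's procedure with dependent tests.

- We show that the one-sided alternative can need a factor of order $\log m$ more examples (Theorem 4.2). Our results make that cost unnecessary.

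### 1.3. Literature Review

**Directional Errors.** Besides her theorem for independent statistics, Shaffer (1980) gave a counterexample with Cauchy statistics. Liu (1997) treated step-up procedures. Finner (1999) covered a large class of closed tests, including t-statistics that are conditionally independent. Guo and Romano (2015) constructed procedures for independence and for certain forms of dependence, and Grandhi et al. (2019) studied hypotheses tested in a fixed order. None of these results applies to Examples 1.1 and 1.2. Positive answers in this area cannot be taken for granted: Dobriban (2026) disproved the conjectured validity of the Benjamini–Hochberg procedure for correlated two-sided normal tests.

**Inference for Ranks.** The intervals in Example 1.3 appear in Al Mohamad et al. (2022), Mogstad et al. (2024), and Neuhof and Benjamini (2024). These works obtain correct signs from simultaneous intervals or from one-sided hypotheses. Holm's procedure on $2m$ one-sided hypotheses keeps the opposite of every rejected hypothesis in the family, so its correction factor never falls below $m+1$.

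**Related Techniques.** We give each hypothesis a share of the error budget and verify that share along a one-dimensional family of data sets. This idea underlies the conditional calibration of Fithian and Lei (2022). Conditioning a test on the sign or size of its statistic is used by Zhao et al. (2019) and Ellis et al. (2020). Rotation of the noise is familiar from rotation tests (Langsrud 2005). We also use Lévy's isoperimetric inequality, which is stated in Appendix D.3.

**Paper Organization.** Section 2 defines the models and the error event. Section 3 states a general bound and applies it to the two tests. Section 4 gives lower bounds, and Section 5 lists what remains open. The proofs for Section 3 are in the appendices.

**Notations.** We write $[m]=\{1,\dots,m\}$, $x_+=\max(x,0)$, $x_-=\max(-x,0)$ and $\operatorname{sign}(0)=0$. The unit sphere $\mathbb S^\nu\subset\mathbb R^{\nu+1}$ carries its geodesic distance, and $S^w$ is the open $w$-neighborhood of a set $S$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$.

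## 2. Preliminaries and Problem Setup

### 2.1. Sampling Models

We observe independent and identically distributed vectors $X_1,\dots,X_n\in\mathbb R^m$ with mean $\theta$.

In the **score model**, $n\ge2$ and $X_i\sim N(\theta,\Sigma)$, where $\Sigma$ is any positive semidefinite matrix with positive diagonal. The p-value $P_l$ comes from the two-sided t-test on coordinate $l$, with $\nu=n-1$ degrees of freedom.

In the **win model**, $X_i$ has an arbitrary distribution on $\{-1,1\}^m$. Let $S_l=\sum_iX_{il}$, and let $S^0$ be an independent sum of $n$ fair signs. The p-value is that of the exact sign test, $P_l=\mathbb P(|S^0|\ge|S_l|\mid S_l)$.

### 2.2. Holm's Procedure and Directional Errors

Sort the p-values as $P_{(1)}\le\dots\le P_{(m)}$. Holm's procedure rejects the hypotheses in this order for as long as $P_{(j)}\le\alpha/(m-j+1)$. For each rejected $H_l$, it declares that $\theta_l$ has the sign of the sample mean.

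**Definition 2.1 (Error event).** The event $\mathcal E$ occurs if some declared sign differs from $\operatorname{sign}(\theta_l)$. It includes every rejection of a true $H_l$. Its probability is the *mixed directional familywise error rate*.

**Lemma 2.2.** *Holm's procedure rejects $H_l$ if and only if*
$$s\cdot\#\{j:P_j\ge s\}\le\alpha\qquad\text{for all }s\in[0,P_l].\tag{2.1}$$
*In particular, a rejection is preserved when p-values are lowered or other hypotheses are deleted.*

*Proof.* Suppose $H_l$ is rejected and $s\le P_l$. Let $j$ be the first index with $P_{(j)}\ge s$. The left side of (2.1) is at most $(m-j+1)P_{(j)}\le\alpha$. For the converse, apply (2.1) with $s=P_{(j)}$ for each $P_{(j)}\le P_l$. ∎

## 3. Inference

We first give a bound for any statistics that can be moved along suitable paths. We then apply it to the two models.

### 3.1. General Bound

Let $Y\in\mathbb R^m$ be a vector of statistics, oriented so that rejecting $H_l$ is an error exactly when $Y_l>0$. Let $\mathcal N\subseteq[m]$ be the set of indices for which both directions are errors, and put $m_0=|\mathcal N|$. For $l\in\mathcal N$, the statistic $Y_l$ is an absolute value. Thus $\mathcal E$ is the event that some $l$ with $Y_l>0$ is rejected.

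**Assumption 3.1 (Null tail).** We have $P_l=p(|Y_l|)$, where $p:[0,\infty)\to[0,1]$ is continuous, convex and nonincreasing, with $p(0)=1$ and $p(\infty)=0$.

**Assumption 3.2 (Paths).** For each $r$ we can write $Y=\Gamma^r(T_r)$. Here $T_r$ is a random variable in a closed interval containing $0$, and $\Gamma^r$ is a random path on that interval, independent of $T_r$. The path satisfies the following conditions.

1. $\Gamma^r_r(y)=y$ for $y\ge0$, and $\Gamma_r^r(y)<0$ for $y<0$.
2. $\Gamma^r_l\ge0$ for every $l\in\mathcal N$.
3. The map $y\mapsto(\Gamma^r_l(y))_-$ is 1-Lipschitz for every $l$.

**Assumption 3.3 (Position on the path).** Let $\pi_r=\mathbb P(T_r\ge0)$. For all $y\ge0$,
$$\mathbb P(T_r\ge y)\le\pi_rp(y),\qquad\text{and}\qquad\mathbb P(-y\le T_r<0)\ge\pi_r(1-p(y))\ \text{ if }r\notin\mathcal N.$$

The next definition locates the first point on a path at which index $r$ could cause an error.

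**Definition 3.4 (Threshold, active and marginal indices).** Let
$$F_r=\big\{z\in\mathbb R^m:\ z_r\ge0,\ \ p(x)\,\#\{l:z_l\ge-x\}\le\alpha\ \text{ for all }x\ge z_r\big\}.\tag{3.1}$$
The *threshold* of $r$ is $t_r=\inf\{y\ge0:\Gamma^r(y)\in F_r\}$, with $\inf\emptyset=\infty$. Put $u_r=p(t_r)/\alpha\in[0,1]$, and define $\eta_r$ by $1-p(\eta_r)=\alpha u_r^2/5$. An index with $u_r>0$ is *active* if $0\le T_r\le2t_r$. It is *marginal* if $r\notin\mathcal N$ and $-\eta_r\le T_r<0$.

Given $\kappa\ge0$, we assign the weights
$$w_r=\begin{cases}u_r+\kappa u_r^4,& r\in\mathcal N\text{ is active},\\ u_r-\kappa u_r^3,& r\notin\mathcal N\text{ is active},\\ u_r/2,& r\text{ is marginal},\\ 0,&\text{otherwise.}\end{cases}\tag{3.2}$$
Let $G$ be the event that no index outside $\mathcal N$ is active or marginal.

**Theorem 3.5.** *Suppose that Assumptions 3.1–3.3 hold and $0<\alpha<1$.*

*(i) If $p(2t)\le p(t)^2$ for all $t\ge0$, then $\mathbb P(\mathcal E)\le\alpha\big/\big(1-\alpha^2/\max(m_0,1)^2\big)$.*

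*(ii) Let $0\le\kappa\le1/20$. Suppose that, whenever $u=p(t)/\alpha\in(0,1]$,*
$$p(2t)\le(\alpha/10-\kappa)u^2,\qquad\text{and}\qquad(1+\kappa u^3)(1-p(2t))\ge1\ \text{ if }m_0\ge1.\tag{3.3}$$
*Then*
$$\mathbb P(\mathcal E)\le\alpha+\alpha\,\mathbb E\Big[\mathbf 1_G\Big(\sum_{r\in\mathcal N}w_r-1\Big)\Big].\tag{3.4}$$
*In particular, $\mathbb P(\mathcal E)\le\alpha$ if, in addition, $m_0=0$ or $\kappa=0$.*

The proof is in Appendix A, and its main idea is short. Suppose that $k$ statistics have the wrong sign, and move one of them to its threshold $t$. The others remain above $-t$, so Holm's procedure is still correcting for $k$ hypotheses there. This forces $u_r\le1/k$, and the shares of the $k$ indices sum to at most one. The argument misses the far tail $T_r>2t_r$, and the small corrections in (3.2) pay for that tail.

### 3.2. Paired t-Tests

Our main result is the following.

**Theorem 3.6.** *In the score model, for every $n\ge2$, $m\ge1$, $\theta$, $\Sigma$ and $0<\alpha\le0.1$, Holm's procedure satisfies*
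$$\mathbb P(\mathcal E)\le\alpha.$$

The proof is in Appendix B. Rotating the noise turns all the t-statistics into functions of one uniform point on a sphere. These functions can be arbitrarily steep. Their negative parts, however, are 1-Lipschitz on the angular scale, which is all that Assumption 3.2 requires. We then use isoperimetry to handle the exact null hypotheses.

**Remark 3.7.** The proof uses only two properties of the $n\times m$ noise matrix: its columns are almost surely nonzero, and its law is invariant under left multiplication by orthogonal matrices. The theorem also covers any statistics $V_l/\sqrt{W_{ll}/\nu}$ with $V\sim N(\delta,\Sigma)$ and an independent $W\sim\text{Wishart}_\nu(\Sigma)$, since these have the joint law of one-sample t-statistics. Examples include pooled two-sample tests and tests of one regression coefficient across many responses.

**Corollary 3.8 (Rank intervals).** *In Example 1.1, suppose that the score vectors are independent and identically distributed normal vectors, and that all pairwise differences have positive variance. Let $\alpha\le0.1$. With probability at least $1-\alpha$, the intervals of Example 1.3 contain the ranks of all $d$ models, under every way of breaking ties among the true means.*

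This holds because, outside $\mathcal E$, every declared inequality between two means is true and strict.

### 3.3. Sign Tests

In the win model, the paths replace one example at a time. No symmetry or parametric form is needed.

**Theorem 3.9.** *Consider the win model with any $n\ge1$, any $m\ge1$ and any distribution.*

*(i) Fix $s\in\{-1,1\}^m$ with $s_l\theta_l\ge0$ for all $l$. If $\alpha\le0.1$, the probability that some declared sign differs from $s_l$ is at most $\alpha$. In particular, $\mathbb P(\mathcal E)\le\alpha$ when no $\theta_l$ is zero.*

*(ii) If exactly $m_0\ge1$ of the $\theta_l$ are zero, then $\mathbb P(\mathcal E)\le\alpha/(1-\alpha^2/m_0^2)$ for every $\alpha\in(0,1)$.*

The proof is in Appendix C. Part (i) controls reversed orderings at the nominal level. Part (ii) falls slightly short of that level: at $\alpha=0.05$, it gives $0.05013$.

## 4. Lower Bound Theory

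The bound in Theorem 3.6 is attained by a single true hypothesis. We next show that the theorem cannot be deduced from the marginal laws, unlike Holm's original result.

**Proposition 4.1.** *For any $\nu\ge1$ and $\alpha\in(0,1)$, there is a coupling of a central and a noncentral $t_\nu$ statistic for which $\mathbb P(\mathcal E)>\alpha$.*

*Proof.* Let $q_1$ and $q_2$ be the two-sided critical values at levels $\alpha$ and $\alpha/2$. Let $\tau_1$ be central. Give $\tau_2$ a positive noncentrality so large that $\mathbb P(\tau_2\ge q_2)\ge\alpha$. Couple them so that $|\tau_1|\ge q_1$ implies $\tau_2\ge q_2$. An error then occurs on each of the disjoint events $\{|\tau_1|\ge q_1\}$ and $\{\tau_2\le-q_2\}$. The first has probability $\alpha$, and the second has positive probability. ∎

Finally, we compare with *one-sided Holm*, which applies the procedure to the $2m$ hypotheses $\theta_l\le0$ and $\theta_l\ge0$. On the scale of two-sided p-values, its $j$-th critical value is $2\alpha/(2m-j+1)\le\alpha/(m-j+1)$. It therefore never declares more signs than the two-sided procedure.

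**Theorem 4.2.** *In the win model, let $0<\Delta_1\le\dots\le\Delta_m$ be the sorted values of $|\theta_l|$, and let $\alpha\le0.1$. Holm's procedure declares all $m$ signs correctly with probability at least $1-\alpha$ if*
$$n\ge8\max_k\Delta_k^{-2}\log(2k^2/\alpha).$$
*If one-sided Holm declares all $m$ signs with probability at least $1/2$, then*
$$n\ge\tfrac12\Delta_1^{-2}\log\frac{m+1}{8\alpha}.$$

*Proof.* Relabel and reflect the coordinates so that $\theta_k=\Delta_k$. By Hoeffding's inequality, $S_k\ge n\Delta_k/2$ for all $k$, except with probability at most $\sum_k\alpha/(2k^2)\le\alpha$. On that event, $P_k\le2e^{-n\Delta_k^2/8}\le\alpha/k$. So (2.1) holds for every index.

One-sided Holm rejects at most one hypothesis from each opposite pair. Every hypothesis it rejects therefore has one-sided p-value at most $\alpha/(m+1)$. The event that coordinate 1 has such a p-value has probability at most $2\alpha/(m+1)$ under fair signs. By assumption, it has probability at least $1/2$ under the true law. The Kullback–Leibler divergence of the true law of that coordinate from fair signs is at most $n\Delta_1^2$. Data processing gives $n\Delta_1^2\ge\frac12\log\frac{m+1}{2\alpha}-\log2$. ∎

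When one comparison is much closer than all the others and $\alpha$ is fixed, the two sample sizes differ by a factor of order $\log m$.

## 5. Conclusion

At the usual significance levels, the orderings reported by Holm's procedure are simultaneously correct with the nominal probability. This holds in finite samples for paired t-tests with any covariance, and for sign tests under any distribution when the true differences are nonzero.

Three questions remain open here. We do not know whether the restriction $\alpha\le0.1$ is necessary. We have not removed the factor $1/(1-\alpha^2/m_0^2)$ for sign tests with exact null hypotheses. Finally, our paths do not cover the Wilcoxon signed-rank test or sign tests that discard draws.

## Appendix A. Proof of Theorem 3.5

**Step 1. Reduction to thresholds.** On $\mathcal E$, let $r$ maximize $Y_r$. Then $Y_r>0$, and $r$ is rejected by Lemma 2.2. For $x\ge Y_r$, every $l$ with $Y_l\ge-x$ has $|Y_l|\le x$, and hence $P_l\ge p(x)$. Applying (2.1) with $s=p(x)$ shows that $Y\in F_r$. By independence and Assumption 3.3,
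$$\mathcal E\subseteq\bigcup_r\{Y\in F_r\},\qquad\mathbb P(Y\in F_r\mid\Gamma^r)\le\alpha\pi_ru_r.\tag{A.1}$$

Because $p$ is continuous, the condition in (3.1) is equivalent to $p(x)\#\{l:z_l>-x\}\le\alpha$ for all $x>z_r$. This form is preserved under limits along a path. A finite threshold is therefore attained, that is, $\Gamma^r(t_r)\in F_r$. The count in (3.1) includes $r$ and all of $\mathcal N$, so
$$u_r\le1/\max(m_0,1).\tag{A.2}$$

**Step 2. Counting.** For $x\ge0$, let $N(x)=\#\{l:Y_l\ge-x\}$. Moving along $\Gamma^r$ from $T_r$ to $t_r$ increases each negative part by at most $|T_r-t_r|$. This distance is at most $t_r$ if $r$ is active, and at most $t_r+\eta_r$ if $r$ is marginal. Applying (3.1) at the threshold gives
$$p(t_r+x)N(x)\le\alpha\ \ (r\text{ active}),\qquad p(t_r+\eta_r+x)N(x)\le\alpha\ \ (r\text{ marginal}).\tag{A.3}$$

With $x=0$, we obtain $\sum_{r\text{ active}}u_r\le1$. If $u_r>0$, then
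$$\mathbb P(r\text{ active}\mid\Gamma^r)\ge\pi_r(1-p(2t_r)).\tag{A.4}$$
Under the hypothesis of part (i), $p(2t_r)\le\alpha^2u_r^2$. Part (i) now follows from (A.1), (A.2) and (A.4).

**Step 3. Each weight covers its own error.** We claim that $\mathbb E[w_r\mid\Gamma^r]\ge\pi_ru_r$. For $r\in\mathcal N$, this follows from (A.4) and the second condition in (3.3). For $r\notin\mathcal N$, Assumption 3.3 and the first condition give
$$\mathbb E[w_r\mid\Gamma^r]\ge\pi_r\Big[(u_r-\kappa u_r^3)(1-p(2t_r))+\frac{\alpha u_r^3}{10}\Big]\ge\pi_ru_r.$$
Writing $W=\sum_rw_r$, we conclude from (A.1) that $\mathbb P(\mathcal E)\le\alpha\,\mathbb EW$.

**Step 4. The total weight is at most one outside $G$.** Let $N$ be the number of active or marginal indices, and let $M$ be the number of marginal ones.

Suppose first that $M=0$. Outside $G$, some index not in $\mathcal N$ is active. Every active index has $u_r\le1/N$, and both active weights in (3.2) increase with $u_r\in[0,1]$. Hence
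$$W\le1+\kappa(N-1)/N^4-\kappa/N^3\le1.$$

Now suppose that $M\ge1$. The case $N=1$ is immediate, so let $N\ge2$. Let $v$ be the largest $u_r$ among the marginal indices, and let $\eta$ be the corresponding $\eta_r$. A marginal index satisfies $Y_r\ge T_r\ge-\eta$, by the Lipschitz property and $\Gamma^r_r(0)=0$. Thus $N(\eta)\ge N$.

By convexity, $p(y)-p(y+\eta)\le1-p(\eta)=\alpha v^2/5$ for all $y\ge0$. So (A.3) yields
$$v\le\frac1N+\frac{2v^2}5,\qquad u_r\le\frac1N+\frac{v^2}5\quad(r\text{ active}).$$
The function $v-2v^2/5$ is strictly increasing on $[0,1]$. At $v=(N(N-1))^{-1/2}$ it equals $N^{-1}(\sqrt{1+x}-2x/5)$, where $x=1/(N-1)\le1$. This value is at least $1/N$. Therefore
$$v^2\le\frac1{N(N-1)}\le\frac2{N^2},\qquad u_r\le\frac1N+\frac1{5N(N-1)}\le\frac6{5N}\quad(r\text{ active}).$$
The terms $\kappa u_r^4$ sum to at most $\kappa/N$. Since $1-1/\sqrt2>1/5+1/20$,
$$W\le\frac{N-M}N+\frac1{5N}+\frac\kappa N+\frac M{\sqrt2N}\le1.$$

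On $G$ we have $W=\sum_{r\in\mathcal N}w_r$, which proves (3.4). If $m_0=0$ or $\kappa=0$, this sum is at most one by (A.2). ∎

## Appendix B. Proof of Theorem 3.6

**Step 1. Reduction to a sphere.** Let $e=n^{-1/2}(1,\dots,1)$. Column $l$ of the data is $\sqrt n\,\theta_le+Z_l$. Its t-statistic is $\sqrt\nu\tan\lambda_l$, where $\lambda_l$ is the signed angle between the column and $e^\perp$. Hence $P_l=p(|\lambda_l|)$, where
$$p(y)=\frac1{I_{\nu-1}}\int_y^{\pi/2}\cos^{\nu-1}x\,dx,\qquad I_j=\int_0^{\pi/2}\cos^jx\,dx,\tag{B.1}$$
and $p=0$ beyond $\pi/2$. This function satisfies Assumption 3.1.

Replacing every $Z_l$ by $OZ_l$, for one independent Haar orthogonal matrix $O$, does not change the law of the data. We make this replacement and condition on all the $Z_l$. The only remaining randomness in the statistics is $U=O^\top e$, which is uniform on $\mathbb S^\nu$.

Let $\mathcal N=\{l:\theta_l=0\}$. Put $v_l=-\operatorname{sign}(\theta_l)Z_l/\|Z_l\|$ for $l\notin\mathcal N$, and $v_l=Z_l/\|Z_l\|$ for $l\in\mathcal N$. Define
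$$a_l=\sqrt n\,|\theta_l|/\|Z_l\|,\qquad\psi_l=\arcsin\langle U,v_l\rangle.$$
For $l\in\mathcal N$, the oriented statistic is $Y_l=|\psi_l|$. For $l\notin\mathcal N$, it is the polar angle of the planar vector $(\cos\psi_l,\ \sin\psi_l-a_l)$. An index with $a_l\ge1$ almost surely has the correct sign. By Lemma 2.2, we may delete it.

We call $\psi_r$ the *latitude* of $U$ about $v_r$. Its *longitude* is the direction of its projection on $v_r^\perp$. The longitude has the uniform law $\mu$ on $\mathbb S^{\nu-1}$ and is independent of the latitude. The following three lemmas are proved in Appendix D.

**Lemma B.1.** *Assumptions 3.2 and 3.3 hold. For $r\in\mathcal N$, we have $T_r=|\psi_r|$, and the path is the half-meridian through $U$ from the equator to the nearer pole. Moreover:*

*(a) Each $(Y_l)_-$ is a 1-Lipschitz function of $U$.*

*(b) For $l\notin\mathcal N$ and $0<c<\pi/2$, the sets $\{Y_l\ge c\}$ and $\{Y_l\le-c\}$ are at distance at least $2c$.*

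**Lemma B.2.** *If $p(t)\le0.1$, then $p(2t)\le1.73\,p(t)^3$.*

**Lemma B.3.** *Let $\nu\ge5$, and let $S\subseteq\mathbb S^{\nu-1}$ be a Borel set with $\mu(S)=s$.*

*(a) If $c,w\in(0,\pi/2)$ and $\cos w=\cos^2c$, then $\mu(S^w)\ge\min\{s/p(c),1/2\}$.*

*(b) For $w\in(0,\pi/2)$, we have $\mu(S^w\setminus S)\ge\frac78(1-p(w))\,s(1-s)$.*

For $\nu=1,2,3,4$, the values of $p(\pi/4)$ are $0.5$, $0.292\ldots$, $0.181\ldots$ and $0.116\ldots$. In these cases $p(t)\le\alpha$ implies $p(2t)=0$, and Theorem 3.5(ii) with $\kappa=0$ finishes the proof.

From now on let $\nu\ge5$ and $\kappa=1.75\alpha^3$. Lemma B.2 and $\alpha\le0.1$ give both conditions in (3.3). This settles the case $m_0=0$, so assume that $m_0\ge1$.

**Step 2. Free half-meridians.** Define $c_0<c$ by
$$p(c_0)=\frac\alpha{m_0},\qquad p(c)=\frac\alpha{m_0+1}.$$
Let
$$D=\{Y_l\ge c\text{ for some }l\notin\mathcal N\}\cap\{Y_r\le c\text{ for all }r\in\mathcal N\}.$$
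If $l\notin\mathcal N$ and $Y\in F_l$, then the count in (3.1) is at least $m_0+1$, so $Y_l\ge c$. By (A.1),
$$\mathbb P(\mathcal E)\le\mathbb P(D)+\sum_{r\in\mathcal N}\mathbb P\big(Y_r\ge\min(t_r,c)\big).\tag{B.2}$$

Fix $r\in\mathcal N$. A half-meridian is specified by a hemisphere $\sigma\in\{+,-\}$ and a longitude. Its threshold is at least $c_0$, and we call it *free* if $t_r<c$. At the threshold point of a free half-meridian,
$$Y_l\le-c\qquad\text{for all }l\notin\mathcal N.\tag{B.3}$$
Indeed, for $t_r\le x<c$, the count in (3.1) is less than $m_0+1$, so it includes only $\mathcal N$. By Lemma B.1(b), every such threshold point is at distance at least $2c$ from $D$.

**Step 3. The case $\mathbb P(D)\le p(c)/4$.** Let $S_\sigma$ be the set of longitudes of the points of $D$ in hemisphere $\sigma$. Then $\mu(S_+)+\mu(S_-)\ge2\mathbb P(D)$. Choose $w$ with $\cos w=\cos^2c$.

Take two points in one hemisphere, with absolute latitudes $y,t\in[0,c]$ and longitudes at distance $w'<w$. The cosine of the distance between them is
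$$\sin y\sin t+\cos y\cos t\cos w'\ \ge\ \cos(t-y)\cos w\ \ge\ \cos^3c\ >\ \cos2c.$$
The last step uses $\cos2c\le\cos^4c$. The points are thus at distance less than $2c$. Consequently, no half-meridian in hemisphere $\sigma$ with longitude in $S_\sigma^w$ is free.

Let $b_r$ be the probability that the half-meridian through $U$ is not free. Lemma B.3(a) gives
$$b_r\ge\frac12\sum_\sigma\min\Big\{\frac{\mu(S_\sigma)}{p(c)},\frac12\Big\}\ge\min\Big\{\frac{\mathbb P(D)}{p(c)},\frac14\Big\}=\frac{\mathbb P(D)}{p(c)}.$$
Since $p(c_0)-p(c)=p(c)/m_0$,
$$\mathbb P\big(Y_r\ge\min(t_r,c)\big)\le(1-b_r)p(c_0)+b_rp(c)\le\frac{\alpha-\mathbb P(D)}{m_0}.$$
Substituting into (B.2) gives $\mathbb P(\mathcal E)\le\alpha$.

**Step 4. The case $\mathbb P(D)>p(c)/4$.** By (3.4), it suffices to prove that
$$\mathbb E\big[\mathbf 1_G(w_r-1/m_0)\mid\sigma\big]\le0\tag{B.4}$$
for each $r\in\mathcal N$ and each hemisphere $\sigma$. Let $B$ be the set of longitudes that are free in this hemisphere, and put $\beta=\mu(B)$.

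A point of $D$, in either hemisphere, has absolute latitude at most $c$. It is therefore at distance less than $2c$ from every point with the same longitude and absolute latitude below $c$. So $B$ is disjoint from $S_+\cup S_-$, and
$$1-\beta\ge\mathbb P(D)>\frac\alpha{4(m_0+1)}.\tag{B.5}$$

Define $\bar\eta$ by $1-p(\bar\eta)=\alpha/5$, so that $\eta_l\le\bar\eta$ for all $l$. Consider a point in hemisphere $\sigma$ with absolute latitude $y\in(\bar\eta,c_0]$ and longitude in $B^{y-\bar\eta}\setminus B$. Its own half-meridian is not free.

For some free half-meridian with threshold $t\in[c_0,c)$, the distance from this point to the threshold point is less than $(y-\bar\eta)+(t-y)<c-\bar\eta$. By (B.3) and Lemma B.1(a), the point has $Y_l<-\bar\eta$ for all $l\notin\mathcal N$. It therefore belongs to $G$.

Convexity gives $1-p(y-\bar\eta)\ge1-p(y)-\alpha/5$. Also, $1-p(Y_r)$ is uniform on $[0,1]$ and independent of the half-meridian. By Lemma B.3(b) and (B.5),
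$$\begin{aligned}\mathbb P(G,\ \text{not free}\mid\sigma)&\ge\frac78\beta(1-\beta)\int_{\alpha/5}^{1-\alpha}\Big(s-\frac\alpha5\Big)ds\\&\ge\frac78\cdot\frac{0.88^2}2\,\beta(1-\beta)\ \ge\ \frac{\alpha\beta}{12(m_0+1)}.\end{aligned}$$

On a free half-meridian, (A.2) gives $w_r-1/m_0\le\kappa/m_0^4$. On any other half-meridian, $u_r\le1/(m_0+1)$, and so
$$w_r-\frac1{m_0}\le-\frac{1-\kappa}{m_0(m_0+1)}.$$
Using $m_0+1\le2m_0$, the left side of (B.4) is at most
$$\frac\beta{m_0^3}\Big(\kappa-\frac{(1-\kappa)\alpha}{48}\Big).$$
This is nonpositive, because $\kappa\le0.0175\alpha$ and $(1-\kappa)/48>0.02$. ∎

## Appendix C. Proof of Theorem 3.9

**Step 1. Smoothing.** For part (i), take $\mathcal N=\emptyset$ and multiply coordinate $l$ by $-s_l$. For part (ii), take $\mathcal N=\{l:\theta_l=0\}$ and multiply every other coordinate by $-\operatorname{sign}(\theta_l)$. In both cases, $q_l=\mathbb P(X_{1l}=1)\le1/2$. We may delete the coordinates with $q_l=0$.

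For the proof only, draw a further example $X_{n+1}$ and an independent $V\sim\text{Unif}(0,1)$. Set
$$\tilde Y=X_1+\dots+X_n+VX_{n+1}.$$
Obtain $Y$ from $\tilde Y$ by taking absolute values on $\mathcal N$.

Let $p(y)=\mathbb P(|S^0+V^0|\ge y)$, where $V^0\sim\text{Unif}(-1,1)$ is independent of $S^0$. The density of $|S^0+V^0|$ is nonincreasing, so Assumption 3.1 holds. Moreover,
$$p(|Y_l|)\le p\big((|S_l|-1)_+\big)=P_l,$$
and $\tilde Y_l$ has the sign of $S_l$ whenever $S_l\ne0$. By Lemma 2.2, every error of the original procedure is also an error with the p-values $p(|Y_l|)$.

**Step 2. Paths.** Fix $r$. Draw $n+1$ independent examples conditioned on having coordinate $r$ equal to $1$. Independently, draw another $n+1$ conditioned on its being $-1$. Let $A(\cdot)$ and $B(\cdot)$ be the linearly interpolated partial sums of the two sequences.

For $y=2j-n+v$, with $j\in\{0,\dots,n\}$ and $|v|\le1$, put
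$$\tilde\Gamma^r(y)=A(j+v_+)+B(n-j+v_-).$$
The two definitions agree where adjacent intervals meet. Every coordinate of this path is 1-Lipschitz, and $\tilde\Gamma^r_r(y)=y$.

Let $\tilde T_r$ be an independent copy of $\tilde Y_r$. Conditioning on $V$ and on coordinate $r$ of the $n+1$ examples shows that $\tilde\Gamma^r(\tilde T_r)$ has the law of $\tilde Y$. We realize all these representations on one probability space by drawing each from its conditional law given $\tilde Y$.

For $r\notin\mathcal N$, take $T_r=\tilde T_r$. For $r\in\mathcal N$, take $T_r=|\tilde T_r|$ and include the sign of $\tilde T_r$, which is independent of $T_r$, in the path. After taking absolute values on $\mathcal N$, Assumption 3.2 holds.

**Step 3. Tails.** The density of $\tilde T_r$ relative to that of $S^0+V^0$ is
$$(2q_r)^i(2-2q_r)^{n+1-i},\qquad i=j+\mathbf 1\{v>0\}.$$
This ratio is nonincreasing in $y$, which gives the first inequality of Assumption 3.3 for $r\notin\mathcal N$. On the negative half-line, the ratio is at least its average $2\pi_r$ over the positive half-line. This gives the second inequality. For $r\in\mathcal N$, the tail of $T_r$ is exactly $p$.

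The last ingredient is proved in Appendix D.4.

**Lemma C.1.** *This function $p$ satisfies $p(2t)\le p(t)^2$ for all $t\ge0$.*

Part (ii) now follows from Theorem 3.5(i). For part (i), we have $p(2t)\le\alpha^2u^2\le\alpha u^2/10$. So Theorem 3.5(ii) applies with $m_0=0$ and $\kappa=0$. ∎

## Appendix D. Proofs of Auxiliary Lemmas

### D.1. Proof of Lemma B.1

Fix $l\notin\mathcal N$ and write $a=a_l\in(0,1)$. The definition of $Y_l$ gives $\sin(\psi_l-Y_l)=a\cos Y_l$. The angle $\psi_l-Y_l$ is acute, because $1-a\sin\psi_l>0$. Hence $\psi_l=h(Y_l)$, where
$$h(y)=y+\arcsin(a\cos y),\qquad h'(y)=1-\frac{a\sin y}{\sqrt{1-a^2\cos^2y}}.$$
Thus $h$ is an increasing bijection of $[-\pi/2,\pi/2]$, with $h'\le1$ for $y\ge0$ and $h'\ge1$ for $y\le0$.

Latitude is a 1-Lipschitz function of $U$. Therefore $h'\ge1$ on $y\le0$ proves (a), and the identity $h(c)-h(-c)=2c$ proves (b).

Take $\Gamma^l$ to be the vector of statistics along the meridian about $v_l$ through $U$. Parametrize it by $T_l=Y_l$ where $Y_l\ge0$, and by $T_l=\psi_l-h(0)$ elsewhere. Latitude is a 1-Lipschitz function of this parameter. So (a) gives Assumption 3.2.

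For the upper tail, put
$$\rho(y)=\frac{1-a^2}{\sqrt{1-a^2\cos^2y}+a\sin y}.$$
Then $\cos h(y)=\rho(y)\cos y$ and $h'(y)=\rho(y)/\sqrt{1-a^2\cos^2y}$. The density of $Y_l$ relative to that of a uniform latitude is therefore $\rho(y)^\nu/\sqrt{1-a^2\cos^2y}$. This ratio decreases on $[0,\pi/2]$, so $\mathbb P(T_l\ge y)\le\pi_lp(y)$.

For the lower side, let $H(y)=\mathbb P(\psi_l\ge y)$. It is log-concave, because the density of $\psi_l$ is. Since $h(0)\ge0$,
$$\frac{\mathbb P(T_l\ge-y)}{\pi_l}=\frac{H(h(0)-y)}{H(h(0))}\ge\frac{H(-y)}{H(0)}=2-p(y).$$
This completes Assumption 3.3 for $l\notin\mathcal N$.

For $r\in\mathcal N$, the variable $|\psi_r|$ has tail $p$ and is independent of the hemisphere and the longitude. The half-meridian is traversed at unit speed, so both assumptions hold. ∎

### D.2. Proof of Lemma B.2

We may assume that $t<\pi/4$. Substituting $\cos x=s\cos y$ in (B.1) gives
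$$p(y)=g(y)\cos^\nu y,\qquad g(y)=\mathbb E\big[(1+\nu\sin^2y/\tau^2)^{-1/2}\big],\quad\tau\sim t_\nu.$$
The function $g$ is decreasing. Also, $|\tau|$ is stochastically larger than $|Z|$ for a standard normal $Z$. With $x=\sqrt\nu\sin t$, it follows that
$$g(t)\ge R(x):=\mathbb E\big[(1+x^2/Z^2)^{-1/2}\big]=2e^{x^2/2}\bar\Phi(x).$$

Using $\cos2t\le\cos^4t$ and $\cos^\nu t\le e^{-x^2/2}$, we obtain
$$\frac{p(2t)}{p(t)^3}\le\frac{\cos^\nu t}{g(t)^2}\le\min\Big\{\frac{0.1}{R(x)^3},\ \frac{e^{-x^2/2}}{R(x)^2}\Big\}.$$
The first expression in the minimum increases with $x$. The second has logarithmic derivative $2\phi(x)/\bar\Phi(x)-3x\le2/x-x$, so it decreases for $x\ge\sqrt2$.

The two expressions agree at $z=1.6448\ldots$, where $2\bar\Phi(z)=0.1$. Their common value is $100e^{-3z^2/2}<1.73$. ∎

### D.3. Proof of Lemma B.3

Lévy's isoperimetric inequality states that if a Borel subset of a sphere and a spherical cap have equal measure, then the $w$-neighborhood of the set has at least the measure of the $w$-neighborhood of the cap (Ledoux 2001, Section 2.1).

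Let $Q$ be the upper tail of a uniform latitude on $\mathbb S^{\nu-1}$. It is log-concave. Put $q=2Q$. We may assume that $0<s<1$ and write $s=Q(z)$. Lévy's inequality gives $\mu(S^w)\ge Q(z-w)$.

*(a)* If $z\le w$, then $Q(z-w)\ge1/2$. Otherwise, log-concavity gives $Q(z)/Q(z-w)\le q(w)$. It remains to show that $q(w)\le p(c)$.

Let $\Psi'$ and $\Psi$ be uniform latitudes on $\mathbb S^{\nu-1}$ and $\mathbb S^\nu$. The ratio of the density of $\cos\Psi'$ to that of $\cos^2\Psi$ is proportional to $x^{\nu/2-1}(1+x)^{-1/2}$. It increases on $(0,1)$, and therefore
$$q(w)=\mathbb P(\cos\Psi'\le\cos^2c)\le\mathbb P(\cos^2\Psi\le\cos^2c)=p(c).$$

*(b)* If $z\ge0$, log-concavity gives $Q(z-w)\ge(2-q(w))s$. If $z<0$, it gives $1-Q(z-w)=Q(w-z)\le q(w)(1-s)$. In both cases,
$$\mu(S^w\setminus S)\ge(1-q(w))\,s(1-s).$$
Since $\cos^{\nu-2}\ge\cos^{\nu-1}$, we have $1-q(w)\ge(I_{\nu-1}/I_{\nu-2})(1-p(w))$. By the Cauchy–Schwarz inequality, this ratio increases with $\nu$. At $\nu=5$ it equals $9\pi/32>7/8$. ∎

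### D.4. Proof of Lemma C.1

Let $f=-p'$ and $F=1-p$. The binomial coefficients are log-concave, so $f(y+2)/f(y)$ is nonincreasing on the support. The same then holds for $p(y+2)/p(y)$.

Write $t=x+2j$, with $j$ an integer and $0\le x<2$. If $p(2t)>0$, this monotonicity gives $p(2t)/p(2x)\le(p(t)/p(x))^2$. It therefore suffices to prove $p(2x)\le p(x)^2$, that is,
$$2F(x)-F(2x)\le F(x)^2\qquad(0\le x\le2).\tag{D.1}$$

Let $b=b_n$ be the largest atom of $S^0$. For even $n$ we have $b_n\ge3/(n+4)$, by induction from $b_2=1/2$ and $b_{n+2}/b_n=(n+1)/(n+2)$. For odd $n$ we have $b_n=b_{n+1}\ge2/(n+3)$.

*Odd $n$.* Here $f=b$ on $(0,2)$ and $f=b\rho$ on $(2,4)$, where $1-\rho=4/(n+3)\le2b$. The left side of (D.1) equals
$$2b(1-\rho)(x-1)_+\le4b^2(x-1)_+\le b^2x^2=F(x)^2.$$

*Even $n$.* Here $f$ equals $b$, $b\rho_1$ and $b\rho_1\rho_2$ on $(0,1)$, $(1,3)$ and $(3,5)$, where
$$1-\rho_1=\frac2{n+2}\le b,\qquad1-\rho_2=\frac6{n+4}\le2b.$$
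For $x\le1$, the left side of (D.1) is $b(1-\rho_1)(2x-1)_+\le b^2x^2=F(x)^2$. For $1\le x\le2$, it is
$$b(1-\rho_1)+b\rho_1(1-\rho_2)(2x-3)_+\le b^2+2b^2\rho_1(x-1)\le F(x)^2.\qquad∎$$
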